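# Polynomial-time estimation of Potts models at every temperature: Random separation criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every ferromagnetic Potts model can be learned from independent samples in polynomial time. Nothing is assumed about the graph, the degrees or the temperature, and the output is a ferromagnetic Potts model close to the truth in total variation. With three or more colors, approximating the partition function is #BIS-hard, and the known general guarantees for efficient learning are exponential in the weighted degree. Our algorithm is contrastive divergence with one Swendsen–Wang step, which turns out to be stochastic gradient descent on a convex function. Its analysis uses a new separation theorem for random-cluster measures. The same algorithm recovers the graph whenever no two variables are almost identical. It also learns every unfrustrated binary model with interactions of any fixed order.

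*Key words:* Potts models, graphical model selection, random-cluster model, contrastive divergence.

## 1. Introduction

Graphical models describe a joint distribution through local interactions. In the ferromagnetic, or attractive, Potts model each of $p$ variables takes one of $q$ values, and neighbors prefer to agree. It is a standard model for image segmentation and opinion formation. The estimation problem is to recover the model from samples.

Chow and Liu [7] solved this problem for trees, whatever their degrees. Anandkumar, Tan, Huang and Willsky [1] asked which graphs with cycles are similarly tractable. Their algorithm for Ising models conditions on small sets of nodes. It succeeds when a few nodes cut all short paths between any two nonneighbors, and the potentials lie below a phase-transition threshold. Later algorithms [5, 21, 30, 31] work at any temperature, but their cost is exponential in the *width*, the largest total potential at a node.

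Thus the first approach allows large degrees only at high temperature, and the second allows low temperature only for small degrees. Maximum likelihood has neither restriction, but for $q\ge3$ it involves a partition function that is believed to be intractable [13].

We show that for attractive models both restrictions can be removed. The idea is to draw the separators at random, afresh for each sample. Retain each edge whose endpoints agree with a suitable probability. Given the resulting clusters, their colors are exactly independent, at any temperature. The correct retention probabilities are the unknown parameters, and finding them is a convex problem.

### 1.1. Summary of results

The main result is Theorem 5: *ferromagnetic Potts models are properly learnable to total variation distance $\varepsilon$ in time polynomial in $p$, $q$ and $1/\varepsilon$.*

The proof has two parts.

- We give an explicit convex loss, free of the partition function, whose stochastic gradient costs one percolation (Theorem 1). Minimizing it estimates the potentials in the Fisher norm, even when the underlying Markov chain mixes slowly (Theorem 2).
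- We prove that if every two variables disagree with probability at least $\delta$, then the Fisher information is bounded below by a fixed power of $\delta/(pq)$ (Theorem 3).

Together these give exact graph recovery in time polynomial in $p$, $q$, $1/\delta$ and $1/J_{\min}$, where $J_{\min}$ is the smallest edge potential (Theorem 4). For bounded potentials, order $1/\delta$ samples are necessary at every model (Theorem 7).

The first part is not confined to pairwise models. It yields polynomial-time learning of all unfrustrated models given by linear equations over a finite field (Theorem 6). These include attractive binary models with higher-order potentials.

Our sample sizes are polynomial in $p$, with large exponents. For bounded width they do not improve the known logarithmic bounds.

### 1.2. Related work

Algorithms with cost exponential in the width are available for general alphabets and higher-order potentials [17, 21, 31]. For graph recovery this dependence is necessary in the worst case [27]. Some spin-glass models of large width can also be learned efficiently [6, 12]. Every Ising model can be learned in total variation from polynomially many samples if computation is ignored [8]. The closest result in spirit is that of Kelner, Koehler, Meka and Moitra [20], who learn attractive Gaussian models without condition-number bounds. Generating new samples is a different task [26], which we do not address.

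For pairwise attractive models with $q=2$, the likelihood can be approximated by the algorithm of Jerrum and Sinclair [19]. For $q\ge3$ this is #BIS-hard [13], meaning at least as hard as approximately counting independent sets in bipartite graphs. So is testing whether samples come from a specified ferromagnetic Potts model [3]. Theorem 5 shows that learning escapes both barriers.

Contrastive divergence is due to Hinton [18]. In general its update is not the gradient of any function [28]. Park et al. [25] ran it experimentally with the Swendsen–Wang chain [29], a chain that can mix very slowly [15]. Koehler, Heckett and Risteski [22] related the efficiency of score matching to a Poincaré inequality restricted to the sufficient statistics, and (4) below plays that role here. The concavity behind Theorem 1 is a fact about matroid rank functions, found by Dughmi, Roughgarden and Yan [9] in mechanism design.

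Theorem 3 is a probabilistic counterpart of the structure of minimum cuts found by Gomory and Hu [14]. Its main tool is an inequality of van den Berg, Häggström and Kahn [2].

## 2. System model

### 2.1. Notation

Total variation distance is denoted by $\nu(P,Q)$. For a vector $z$ and a set $A$ of coordinates, $z(A):=\sum_{e\in A}z_e$. Running times count arithmetic operations.

### 2.2. Potts models and linear models

Fix $q\ge2$ and a known list $\mathcal E$ of $m$ constraints on $x\in[q]^p$. Let $B_e(x)=1$ if $x$ violates $e$, and $B_e(x)=0$ otherwise. For $J\in[0,\infty)^{\mathcal E}$ define
$$P_J(x)=Z^{-1}\exp\bigl(-\langle J,B(x)\rangle\bigr).\tag{1}$$
The model is *unfrustrated* if some configuration satisfies every constraint with $J_e>0$. We consider two cases.

*Potts models.* Here $\mathcal E$ consists of the constraints $x_u=x_v$ for all pairs of nodes in $V=[p]$. The graph of the model is $G=\{e:J_e>0\}$. These models are unfrustrated. Node potentials favoring one common color are included: add a node of that color, and apply a uniform cyclic shift of the colors to each sample. In particular, the attractive Ising models of [1] are covered.

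*Linear models.* Here $q$ is a prime power, and the constraints are affine equations over $\mathbb F_q$. Every binary model proportional to $\exp(\sum_{|U|\le t}\theta_U\prod_{i\in U}\sigma_i)$ has this form with $m\le 2p^t$, using one constraint for each set $U$ and each sign. It is unfrustrated if one configuration maximizes all its terms, for example if all $\theta_U\ge0$. That configuration need not be known.

For $\omega\subset\mathcal E$, let $\mathcal S(\omega)$ be the set of configurations satisfying all of $\omega$. Suppose it is nonempty. In both cases, each constraint is satisfied by a fraction $1$, $1/q$ or $0$ of $\mathcal S(\omega)$. We call the constraint *implied*, *free* or *contradicted*, respectively. The rank of $\omega$ is $r(\omega):=p-\log_q|\mathcal S(\omega)|$.

### 2.3. Random separators

To *percolate $x$ with $J$* means to form a random set $\omega$ by including each constraint satisfied by $x$ independently with probability $1-e^{-J_e}$. If $X\sim P_J$ is percolated with $J$, then $(X,\omega)$ has the Edwards–Sokal law [10]
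$$Z^{-1}\,\mathbb I\{x\in\mathcal S(\omega)\}\prod_{e\in\omega}(1-e^{-J_e})\prod_{e\notin\omega}e^{-J_e}.\tag{2}$$
Hence, given $\omega$, the sample $X$ is uniform on $\mathcal S(\omega)$.

**Definition 1 (Random separators).** Group the constraints not implied by $\omega$ according to which elements of $\mathcal S(\omega)$ satisfy them. Let $\Pi(\omega)$ be the resulting set of classes. With $\omega$ distributed as in (2), put
$$D(z):=\mathbb E\sum_{A\in\Pi(\omega)}z(A)^2,\qquad z\in\mathbb R^{\mathcal E}.\tag{3}$$

In a Potts model, the *clusters* are the connected components of $(V,\omega)$. A class consists of all pairs with one endpoint in a cluster $C$ and the other in a different cluster $C'$.

The violated constraints form a union of at most $m$ classes. By Cauchy–Schwarz,
$$\mathbb E\langle z,B(X)\rangle^2\le mD(z).\tag{4}$$

In an unfrustrated model a constraint with $J_e>0$ is never contradicted, since $\omega\cup\{e\}$ lies in the support of $J$. Given $\omega$, a free constraint is violated $q-1$ times as often as it is satisfied, and it does not belong to $\omega$. Therefore
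$$P_J(B_e=1)\le(q-1)e^{-J_e}.\tag{5}$$

**Definition 2 ($\delta$-separation property).** Let $0<\delta\le1/2$. A Potts model is *$\delta$-separated* if $P_J(X_u\ne X_v)\ge\delta$ for all $u\neq v$.

## 3. Method and guarantees

### 3.1. Assumptions

- **(A1)** *No frustration:* $P_J$ is a Potts model or an unfrustrated linear model.
- **(A2)** *Bounded potentials:* $J\in[0,L]^{\mathcal E}$ for a known $L\ge1$.
- **(A3)** *Separation:* $P_J$ is a $\delta$-separated Potts model.
- **(A4)** *Minimum potential:* $J_e\ge J_{\min}$ for every $e\in G$.

By (5), (A3) implies (A2) with $L=\log(q/\delta)$. The PAC guarantees need only (A1).

### 3.2. Cluster contrastive divergence

For $x\in\mathcal S(\omega)$ define
$$g_e(x,\omega):=\begin{cases}1,& x\text{ violates }e,\\ -(q-1),& x\text{ satisfies }e\text{ and }e\text{ is free},\\ 0,& e\text{ is implied}.\end{cases}\tag{6}$$

**Algorithm 1:** $\mathsf{CCD}(x^{(1)},\dots,x^{(n)};L)$.

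1. Set $J^{(1)}=0$ and $\gamma=L/((q-1)\sqrt n)$.
2. For $k=1,\dots,n$, percolate $x^{(k)}$ with $J^{(k)}$ to get $\omega^{(k)}$. Let $J^{(k+1)}$ be $J^{(k)}-\gamma g(x^{(k)},\omega^{(k)})$, clipped to $[0,L]^{\mathcal E}$.
3. Output $\widehat J=n^{-1}\sum_{k=1}^nJ^{(k)}$.

A step takes $O(p^2)$ operations for a Potts model, and one Gaussian elimination for a linear model. In the Potts case $g=q(B(x)-\mathbb E[B(x')\mid\omega])$, where $x'$ recolors the clusters uniformly. This is the contrastive divergence update for one Swendsen–Wang step.

Define the *cluster loss*
$$\ell(J';x):=\langle J',B(x)\rangle-(q-1)\,\mathbb E\,r(\omega),\tag{7}$$
where $\omega$ is obtained by percolating $x$ with $J'$. Let $\Phi(J'):=\mathbb E\,\ell(J';X)$ for $X\sim P_J$.

**Theorem 1 (Convexity).** *For every $x$, the function $\ell(\cdot\,;x)$ is convex on $[0,\infty)^{\mathcal E}$, with gradient $\mathbb E\,g(x,\omega)$. Under (A1) and (A2), every $J'\in[0,L]^{\mathcal E}$ satisfies*
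$$\Phi(J')-\Phi(J)\ge\frac{q-1}{8qmL}\,D(J'-J).\tag{8}$$

**Theorem 2 (Estimation error).** *Under (A1) and (A2), the output of $\mathsf{CCD}$ on $n$ independent samples satisfies*
$$\mathbb E\,D(\widehat J-J)\le 8qm^2L^2/\sqrt n.$$

Both theorems are proved in Section 6.

**Remark.** The Fisher information matrix $I$ is the covariance matrix of $B(X)$, so $z^TIz\le mD(z)$ by (4). Hence, whenever $I$ is invertible,
$$\mathbb E(\widehat J_e-J_e)^2\le 8qm^3L^2\,(I^{-1})_{ee}/\sqrt n .$$
Any potential whose Cramér–Rao bound is polynomial is therefore estimated in polynomial time. No mixing time appears.

#### 3.2.1. Structural consistency of CCD

**Theorem 3 (Random separation).** *Under (A3), with $\kappa:=256\,p^6\delta^{-8}$,*
$$\|z\|_1^2\le4m\kappa^4D(z)\qquad\text{for all }z\in\mathbb R^{\mathcal E}.$$

*Proof outline.* A node of large degree may almost never form a cluster by itself. We show, however, that in *any* node set $W$, half of the nodes are disconnected from the rest of $W$ with inverse polynomial probability. Removing them repeatedly gives at most $1+\log_2p$ layers. A vector can then be read off from its cluster sums layer by layer, with the error at most doubling in each layer. The full proof is in Section 7.

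Since $m\le p^2/2$, Theorems 2 and 3 give
$$\mathbb E\|\widehat J-J\|_1^2\le2^{34}qL^2p^{30}\delta^{-32}/\sqrt n.\tag{9}$$

**Theorem 4 (Structural consistency).** *Assume (A3) and (A4), and let $L=\log(q/\delta)$. If*
$$n\ge\bigl(2^{36}qL^2p^{30}\delta^{-32}J_{\min}^{-2}\varepsilon^{-1}\bigr)^2,$$
*then $\{e:\widehat J_e>J_{\min}/2\}=G$ with probability at least $1-\varepsilon$. The running time is $O(np^2)$.*

*Proof.* By (9) and Markov's inequality, $\|\widehat J-J\|_1<J_{\min}/2$ with that probability. ∎

**Remarks.**

1. Given $\omega$, the violation indicators of distinct Potts classes are pairwise independent. So $z^TIz\ge(q-1)q^{-2}D(z)$, and Theorem 3 bounds the Fisher information from below.
2. No such bound holds for linear models. Take $p$ independent bits, each equal to $1$ with probability $\delta$, and let $\mathcal E$ contain all $m=2^p-1$ homogeneous parity constraints. Each is violated with probability at least $\delta$. For $z_U=(-1)^{|U|}$, however, $\langle z,B\rangle$ is constant unless all bits equal $1$. That event has probability $\delta^{\log_2(m+1)}$.

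#### 3.2.2. PAC guarantees for CCD

A preliminary step, described in Section 8, imposes the constraints that the data almost never violate. It makes (A2)–(A4) unnecessary.

**Theorem 5 (Proper learning of Potts models).** *There is an algorithm with the following guarantee. Given $\varepsilon\in(0,1)$ and independent samples from any ferromagnetic $q$-color Potts model $P_J$ on $p$ nodes, it outputs nonnegative potentials $\widehat J$ such that*
$$\nu(P_{\widehat J},P_J)\le\varepsilon$$
*with probability at least $1-\varepsilon$. Its sample size and running time are bounded by a polynomial in $p$, $q$ and $1/\varepsilon$ that does not depend on $J$.*

**Theorem 6 (Learning unfrustrated linear models).** *The same guarantee holds for unfrustrated linear models, in time polynomial in $p$, $m$, $q$ and $1/\varepsilon$, with an output of the form*
$$\widehat P(x)\propto\mathbb I\{x\in\mathcal K\}\exp(-\langle\widehat J,B(x)\rangle).$$
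*Here $\mathcal K$ is given explicitly by affine equations and one quadratic inequality in $B(x)$.*

The proofs are in Section 8. The set $\mathcal K$ prevents the fitted model from placing its mass on configurations unlike any in the data. For Potts models, Theorem 3 shows that this precaution is not needed.

### 3.3. Examples of tractable graph families

Theorem 5 covers every graph. The following examples show when Theorem 4 also gives polynomial-time graph recovery. They use two facts. First, $P_J(X_u\neq X_v)$ is at least half the probability that $u$ and $v$ lie in different clusters. Second, $\omega$ is dominated by independent percolation with probabilities $1-e^{-J_e}$.

**Example 1 (Small cuts).** If every two nodes are separated by edges of total potential at most $w$, we may take $\delta=e^{-w}/2$. So $w=O(\log p)$ suffices. This includes models of logarithmic width, and trees with bounded potentials.

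**Example 2 (Bounded path sums).** Let $J_e\le J_{\max}$ and $\rho=1-e^{-J_{\max}}$. Harris's inequality gives
$$P_J(X_u\ne X_v)\ge\tfrac12\prod_\pi(1-\rho^{|\pi|})\ge\tfrac12\exp\Bigl(-e^{J_{\max}}\sum_\pi\rho^{|\pi|}\Bigr),$$
where $\pi$ ranges over the paths from $u$ to $v$. This is a condition of the type used in [1], and it allows cuts of polynomial size.

**Example 3 (Hubs at low temperature).** Take disjoint bounded-degree graphs, and give each a hub adjacent to all its nodes. Add further edges so that $O(\log p)$ edges leave each piece. For bounded potentials of any size, Example 1 applies. The width can be of order $p$.

### 3.4. Comparison with previous results

Neighborhood methods fit the law of one variable given all the others. A hub with $d$ leaves has the most common color of those leaves, except with probability $e^{-\Omega(d)}$. Its conditional law thus reveals almost nothing about an edge to a second hub. A cluster move recolors the hub together with the leaves attached to it, and so detects the edge.

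The method of [1] also tolerates hubs, but it needs long paths to be negligible. In (2) long paths are accounted for exactly. On the other hand, the earlier methods allow frustrated potentials, and ours does not. With frustration, the true parameter need not minimize $\Phi$.

## 4. Necessary conditions for graph estimation

**Theorem 7 (Necessity of separation).** *Let $P_J$ be a Potts model with edge potentials in $[J_{\min},J_{\max}]$, and let $\delta_*=\min_{u\ne v}P_J(X_u\ne X_v)$. There is a model with potentials in the same range whose graph differs from $G$ in one edge. Any estimator that finds the graph with probability at least $2/3$ under both models needs*
$$n\ge e^{-J_{\max}}/(3\delta_*).$$

*Proof.* Let the pair $e$ attain $\delta_*$. Delete $e$ if it is an edge, and otherwise add it with potential $J_{\min}$. The two models have the same conditional laws given $B_e$. Both give $\{B_e=1\}$ probability at most $e^{J_{\max}}\delta_*$. So the laws of $n$ samples are within $ne^{J_{\max}}\delta_*$ in total variation, and this distance must be at least $1/3$. ∎

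Thus, for potentials in a fixed range, a Potts model that polynomially many samples distinguish from all its one-edge modifications can also have its graph recovered in polynomial time.

## 5. Conclusion

For attractive models, neither phase transitions nor large degrees prevent polynomial-time learning. Random separators drawn from the data replace small deterministic ones, and fitting them is a convex problem. We have not determined the optimal exponents, or whether the dependence on $p$ in Theorem 4 can be made logarithmic.

## Supplement: Proofs

## 6. Analysis of the cluster loss

**Proof of Theorem 1.** Fix $x$, and percolate it with $J'$. The law of $\omega$ depends only on the coordinates $J'_f$ with $f$ satisfied by $x$. For such $f$ and any function $H$,
$$\partial_f\,\mathbb EH(\omega)=\mathbb E[H(\omega\cup\{f\})-H(\omega)].$$

A constraint satisfied by $x$ is free or implied. Adding it raises the rank by one in the first case, and by zero in the second. Taking $H=r$ gives $\nabla\ell=\mathbb E\,g$.

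Now let $e$ and $f$ be satisfied by $x$, and take $H=\mathbb I\{e\text{ is free}\}$. The difference $H(\omega\cup\{f\})-H(\omega)$ is $-1$ if $e$ is free for $\omega$ and implied by $\omega\cup\{f\}$, and is $0$ otherwise. In the first case $\mathcal S(\omega\cup\{f\})\subset\mathcal S(\omega\cup\{e\})$. The left side has at least $|\mathcal S(\omega)|/q$ elements and the right side exactly that many, so they are equal. Thus the first case occurs exactly when $e$ and $f$ lie in the same free class. It follows that
$$z^T\nabla^2\ell(J';x)\,z=(q-1)\,\mathbb E\sum_{\substack{A\in\Pi(\omega)\\ A\text{ satisfied by }x}}z(A)^2\ \ge 0.\tag{10}$$
This proves convexity.

For (8), put $z=J'-J$ and $\psi(s)=\Phi(J+sz)$. At $s=0$ the pair $(X,\omega)$ has law (2). Let $A_0$ be the class of contradicted constraints, possibly empty.

Given $\omega$, the mean of $g_e$ is $0$ for implied and free constraints, and $1$ for contradicted ones. A contradicted constraint has $J_e=0$, so $0\le z(A_0)\le mL$. Hence
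$$\psi'(0)=\mathbb E\,z(A_0)\ge\frac{\mathbb E\,z(A_0)^2}{mL}.$$
Each free class is satisfied with conditional probability $1/q$, so
$$\psi''(0)=\frac{q-1}{q}\,\mathbb E\sum_{A\text{ free}}z(A)^2.$$

Let $0\le s\le s_0:=1/(2mL)$. Since $(1-s)J_e\le J_e+sz_e\le J_e+sL$ and $L\geq1$,
$$1-e^{-J_e-sz_e}\ge(1-sL)(1-e^{-J_e}),\qquad e^{-J_e-sz_e}\ge(1-sL)e^{-J_e}.$$
Given $x$, every $\omega$ is therefore at least $(1-sL)^m\ge1/2$ times as likely under $J+sz$ as under $J$. By (10), $\psi''(s)\ge\psi''(0)/2$ on $[0,s_0]$, and $\psi''\ge0$ elsewhere. As $s_0\le1/2$,
$$\psi(1)-\psi(0)=\psi'(0)+\int_0^1(1-s)\psi''(s)\,ds\ge\psi'(0)+\frac{s_0}{4}\psi''(0),$$
which gives (8). ∎

**Proof of Theorem 2.** This is the standard analysis of averaged stochastic gradient descent [24]. Write $g^{(k)}=g(x^{(k)},\omega^{(k)})$. Clipping does not increase the distance to $J$, and $\|g^{(k)}\|_2^2\le(q-1)^2m$. So
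$$\|J^{(k+1)}-J\|_2^2\le\|J^{(k)}-J\|_2^2-2\gamma\langle g^{(k)},J^{(k)}-J\rangle+\gamma^2(q-1)^2m.$$
Given $J^{(k)}$, the mean of $g^{(k)}$ is $\nabla\Phi(J^{(k)})$. Summing over $k$ and using convexity,
$$\mathbb E\,\Phi(\widehat J)-\Phi(J)\le\frac{mL^2}{2\gamma n}+\frac{\gamma(q-1)^2m}{2}=\frac{(q-1)mL}{\sqrt n}.$$
Now apply (8). ∎

## 7. Proof of the random separation theorem

### 7.1. Correlation inequalities

For a Potts model, the law $\phi$ of $\omega$ is the random-cluster measure with cluster weight $q$. Write $C_v$ for the cluster of $v$. Write $S\nleftrightarrow T$ if no cluster meets both $S$ and $T$. Assumption (A3) gives
$$\phi(u\nleftrightarrow v)\ge\delta\qquad\text{for all }u\ne v.\tag{11}$$

We use two known results, valid for all $q\ge1$.

**(FKG)** [16, Chapter 3]. Any two decreasing events are positively correlated under $\phi$.

**(BHK)** [2, Theorem 2.1]. Let $S$ and $T$ be disjoint node sets. Let $\omega_S$ be the set of edges of $\omega$ in clusters meeting $S$, and define $\omega_T$ likewise. Conditionally on $S\nleftrightarrow T$, any two functions of $(\omega_S,\omega_T)$ that are increasing in $\omega_S$ and decreasing in $\omega_T$ are positively correlated.

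In particular, given $S\nleftrightarrow T$, a decreasing event of $\omega_S$ and a decreasing event of $\omega_T$ are *negatively* correlated.

Lemmas 1–4 hold for any random-cluster measure with $q\geq1$ and finite potentials, on at most $p$ nodes, that satisfies (11). Put $\eta:=\delta^2/(4p)$, so that $\kappa=p^2\eta^{-4}$.

### 7.2. Isolating nodes

**Lemma 1.** *Every nonempty $W\subset V$ contains a node $v$ with $\phi(v\nleftrightarrow W\setminus v)\ge\eta$.*

*Proof.* Let $N_v=|C_v\cap W|$ and $\pi(s)=\max_{v\in W}\phi(N_v\le s)$. Suppose that $\pi(1)<\eta$. We show by downward induction that $\pi(s)\ge2\eta$ for all $1\le s\le|W|$, which is a contradiction. The base case is $\pi(|W|)=1$.

Let $s\ge2$, and let $v$ satisfy $\phi(N_v\le s)\ge2\eta$. Then $\phi(2\le N_v\le s)\ge\eta$. So some $u\in W\setminus v$ has $\phi(u\in C_v,\ N_v\le s)\ge\eta/p$. The decreasing event
$$\mathcal F=\{|(C_u\cup C_v)\cap W|\le s\}$$
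therefore has probability at least $\eta/p$.

On $\mathcal F\cap\{u\nleftrightarrow v\}$, both $N_u$ and $N_v$ are at most $s-1$. By (FKG) and then (BHK),
$$\frac\eta p\le\phi(\mathcal F\mid u\nleftrightarrow v)\le\phi(N_u\le s-1\mid u\nleftrightarrow v)\,\phi(N_v\le s-1\mid u\nleftrightarrow v)\le\frac{\pi(s-1)^2}{\delta^2}.$$
Hence $\pi(s-1)^2\ge\delta^2\eta/p=4\eta^2$. ∎

**Lemma 2.** *In every nonempty $W\subset V$, at least half of the nodes $v$ satisfy $\phi(v\nleftrightarrow W\setminus v)\ge\eta^4$.*

*Proof.* For nonempty $S\subset W$ let $\iota(S)=\phi(S\nleftrightarrow W\setminus S)$, so that $\iota(W)=1$. Suppose $|S|\ge2$. By Lemma 1, choose $v\in S$ for which the event $\mathcal D=\{v\nleftrightarrow S\setminus v\}$ has probability at least $\eta$. By (BHK) and then (FKG),
$$\begin{aligned}\iota(\{v\})\,\iota(S\setminus v)&=\phi(\mathcal D)^2\,\phi(v\nleftrightarrow W\setminus S\mid\mathcal D)\,\phi(S\setminus v\nleftrightarrow W\setminus S\mid\mathcal D)\\&\ge\eta^2\,\phi(S\nleftrightarrow W\setminus S\mid\mathcal D)\ \ge\ \eta^2\iota(S).\end{aligned}$$
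Starting from $S=W$ and removing one node at a time gives
$$\prod_{v\in W}\iota(\{v\})\ge\eta^{2(|W|-1)}.$$
If more than half of the factors were below $\eta^4$, the product would be below $\eta^{2|W|}$. ∎

An inequality like the next one appears, for independent percolation, in Kozma and Nitzan [23].

**Lemma 3.** *For $W\subset V$ and $y\notin W$,*
$$\sum_{v\in W}\phi(y\in C_v\mid v\nleftrightarrow W\setminus v)\le1.$$

*Proof.* Let $\mathcal M$ be the event that the nodes of $W$ lie in distinct clusters. It has positive probability, since $\omega$ can be empty.

Condition on $v\nleftrightarrow W\setminus v$. The event $\{y\in C_v\}$ is increasing in $\omega_{\{v\}}$, and $\mathcal M$ is now a decreasing event of $\omega_{W\setminus v}$. By (BHK),
$$\phi(y\in C_v\mid v\nleftrightarrow W\setminus v)\le\phi(y\in C_v\mid\mathcal M).$$
On $\mathcal M$, the events $\{y\in C_v\}$ for $v\in W$ are disjoint. ∎

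### 7.3. Recovering a vector from its cluster sums

**Lemma 4.** *For every $a\in\mathbb R^V$,*
$$\|a\|_1\le\kappa\,\mathbb E\sum_C|a(C)|,$$
*where the sum is over the clusters.*

*Proof.* Write $\tau=\mathbb E\sum_C|a(C)|$, and let $W_0=V$. Given $W_k$, let $U_k$ consist of those $v\in W_k$ for which the event $\mathcal I_v=\{v\nleftrightarrow W_k\setminus v\}$ has probability at least $\eta^4$. Set $W_{k+1}=W_k\setminus U_k$. Lemma 2 gives $|W_k|\le2^{-k}p$. So the first $K$ with $W_K=\varnothing$ satisfies $2^{K-1}\le p$.

For $v\in U_k$,
$$\mathbb E[a(C_v)\mid\mathcal I_v]=a_v+\sum_{y\notin W_k}a_y\,\phi(y\in C_v\mid\mathcal I_v),$$
and the left side is at most $\tau\eta^{-4}$ in absolute value.

Let $b_k=\sum_{y\notin W_k}|a_y|$. Summing over $v\in U_k$ and using Lemma 3,
$$\sum_{v\in U_k}|a_v|\le b_k+|U_k|\tau\eta^{-4}.$$
Thus $b_0=0$ and $b_{k+1}\le2b_k+|U_k|\tau\eta^{-4}$. It follows that $\|a\|_1=b_K\le2^{K-1}p\tau\eta^{-4}\le\kappa\tau$. ∎

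**Proof of Theorem 3.** For disjoint node sets, write $z(S,T)=\sum_{u\in S,\,v\in T}z_{uv}$. We apply Lemma 4 once for each endpoint.

Condition on a given set $C\neq V$ being a cluster. The configuration on $V\setminus C$ then has the random-cluster law of the induced graph. This is also its law under $\phi$ given that $\omega$ has no edge meeting $C$. By (FKG), it satisfies (11).

Apply Lemma 4 to this law, with $a_v=z(C,v)$. Multiply by the probability that $C$ is a cluster, and sum over $C$. This gives
$$\sum_v\mathbb E\sum_{C\not\ni v}|z(C,v)|\le\kappa\,\mathbb E\sum_C\sum_{C'\ne C}|z(C,C')|\le2\kappa\sqrt{mD(z)}.\tag{12}$$
The last step is Cauchy–Schwarz, since each class occurs twice.

Next fix $v$. Put $a_u=z_{uv}$ for $u\ne v$, and $a_v=-\sum_{u\ne v}a_u$. Then $a(C)=z(C,v)$ when $v\notin C$. Since $a(V)=0$, we also have $|a(C_v)|\le\sum_{C\not\ni v}|a(C)|$. Lemma 4 gives
$$\sum_{u\ne v}|z_{uv}|\le2\kappa\,\mathbb E\sum_{C\not\ni v}|z(C,v)|.$$
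Summing over $v$ and using (12) yields $2\|z\|_1\le4\kappa^2\sqrt{mD(z)}$. ∎

## 8. Proofs of the PAC guarantees

### 8.1. Imposing rarely violated constraints

The following step resembles the contraction of strongly connected parts of a known graph used for sampling in [11]. Here it is driven by the data.

Put $\delta=\varepsilon/(9p)$ and $L=\log(q/\delta)$. There are at most $(m+1)^{p+1}$ events of the form
$$\{X\in\mathcal S(F),\ B_e(X)=1\},\qquad |F|\le p.\tag{13}$$
By Hoeffding's inequality [4], $O(\delta^{-2}p\log((m+1)/\varepsilon))$ samples estimate all their probabilities to within $\delta$, except with probability $\varepsilon/3$. Assume that they do.

Start from $F=\varnothing$. While some constraint $e$ is free for $F$ and the estimate of (13) is at most $2\delta$, add $e$ to $F$. Each addition divides $|\mathcal S(F)|$ by $q$, so there are at most $p$ additions. Throughout,
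$$P_J(X\notin\mathcal S(F))\le3p\delta=\varepsilon/3.\tag{14}$$

Call $P_J(\cdot\mid\mathcal S(F))$ the *reduced model*. When the loop stops, it violates each free constraint with probability at least $\delta$.

Fresh samples from the reduced model are obtained by rejection. By (14), $O(n+\log(1/\varepsilon))$ draws supply $n$ of them, except with probability $\varepsilon/3$. If no free constraint remains, the reduced model is uniform and the estimation step below is skipped.

### 8.2. Proof of Theorem 5

The set $\mathcal S(F)$ consists of the colorings that are constant on the components of $(V,F)$. The reduced model is a Potts model whose nodes are these components, with potentials $J^{\mathrm{red}}$ obtained by summation. It is $\delta$-separated.

Run $\mathsf{CCD}$ on the reduced model. By (9) and Markov's inequality, polynomially many samples give an error $z=\widehat J^{\mathrm{red}}-J^{\mathrm{red}}$ with $\|z\|_1\le\varepsilon/3$, except with probability $\varepsilon/3$. The function $\langle z,B\rangle$ takes values in an interval of length $\|z\|_1$. So the ratio of the fitted to the true reduced distribution is at least $e^{-\|z\|_1}$ everywhere, and their distance is at most $\varepsilon/3$.

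Define $\widehat J$ on $V$ as follows.

- For each two components, place the fitted potential on one pair of nodes joining them.
- Give each edge of $F$ the potential $\log(3pq/\varepsilon)$.
- Set all other potentials to zero.

Conditioned on $\mathcal S(F)$, the model $P_{\widehat J}$ is the fitted reduced model. By (5), $P_{\widehat J}(X\notin\mathcal S(F))\le\varepsilon/3$. Together with (14), the triangle inequality gives $\nu(P_{\widehat J},P_J)\le\varepsilon$. The three failure probabilities sum to $\varepsilon$. ∎

### 8.3. Proof of Theorem 6

At every stage of the loop, $\mathcal S(F)$ is an affine space. The reduced model is the linear model on it given by the free constraints.

*The reduced model is unfrustrated.* Let $x^*$ satisfy the support of $J$. We check by induction that $x^*\in\mathcal S(F)$. When $e$ is added, the current reduced model violates it with probability at most $3\delta/(1-3p\delta)<1/2$. Apply (2) to that model. A constraint not implied by $\omega$ is violated with conditional probability at least $1/2$. So on $\mathcal S(F)$ the constraint $e$ is implied by some subset of the support of $J$, and $x^*$ satisfies it.

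From now on, $J$ and $B$ refer to the free constraints of the final reduced model $Q$. By (5), $Q$ satisfies (A2).

*The estimator.* Put
$$\alpha=\varepsilon/9,\qquad N=\lceil2m/\alpha^2\rceil,\qquad\lambda=\alpha^3/(mL^2).$$
Run $\mathsf{CCD}$ with $n$ chosen so that $8qm^3L^2/\sqrt n\le\alpha^3/N$, and let $z=\widehat J-J$. Take $N$ further samples $Y_i$ from $Q$, and set
$$\Sigma=\lambda\,\mathrm{Id}+\sum_{i=1}^NB(Y_i)B(Y_i)^T,\qquad\mathcal K=\{x\in\mathcal S(F):B(x)^T\Sigma^{-1}B(x)\le1\}.$$

*The set $\mathcal K$ has large mass.* Let $Y_{N+1}$ be one more sample, and let $\Sigma'=\Sigma+B(Y_{N+1})B(Y_{N+1})^T$. The $N+1$ numbers $B(Y_i)^T\Sigma'^{-1}B(Y_i)$ are exchangeable and sum to at most $m$. By the Sherman–Morrison formula, the last one exceeds $1/2$ exactly when $Y_{N+1}\notin\mathcal K$. Hence $\mathbb E\,Q(\mathcal K^c)\le2m/(N+1)\le\alpha^2$. So $Q(\mathcal K^c)\le\alpha$, except with probability $\alpha$.

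*The fit is accurate on $\mathcal K$.* By (4) and Theorem 2,
$$\mathbb E\,z^T\Sigma z\le\lambda mL^2+N\cdot8qm^3L^2/\sqrt n\le2\alpha^3.$$
So $z^T\Sigma z\le\alpha^2$, except with probability $2\alpha$. Cauchy–Schwarz then gives $|\langle z,B(x)\rangle|\le\alpha$ for every $x\in\mathcal K$. Therefore $\nu(\widehat P,Q(\cdot\mid\mathcal K))\le2\alpha$.

Adding (14), the total error is at most $\varepsilon/3+3\alpha\le\varepsilon$. The failure probability is at most $2\varepsilon/3+3\alpha=\varepsilon$. ∎
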